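# Onset of Non-Convexity of the TAP Free Energy at the Critical Point of the Sherrington-Kirkpatrick Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Thouless-Anderson-Palmer (TAP) free energy of the Sherrington-Kirkpatrick model is convex at the extensive level, which leaves room for a sub-extensive number of unstable directions. We determine the maximum of this number over all magnetizations, up to absolute constants and with probability tending to one. The couplings are Gaussian and the inverse temperature is $\beta=1+\tau$, with $-\tau_0\le\tau\le N^{-1/12}$ for a small constant $\tau_0$. Above the critical temperature the maximum grows as $|\tau|^{-2}\log(1/|\tau|)$. In the window $|\tau|\le(\log N/N)^{1/5}$ it is of order $N^{2/5}(\log N)^{3/5}$. On the low-temperature side it grows as $N^{4/7}\tau^{6/7}$ times an explicit logarithmic factor, reaching $\sqrt N$ at $\tau=N^{-1/12}$. The lower bounds come from explicit configurations which satisfy Plefka's criterion and solve the TAP equations in a small field that depends on the couplings.

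## Introduction

The metastable states of the Sherrington-Kirkpatrick (SK) model are usually sought among the stationary points of the TAP free energy [1]. Their logarithmic number, the complexity, was computed by Bray and Moore [2] with the modulus of the Hessian determinant dropped. The meaning of such a computation depends on the negative eigenvalues of the Hessian.

Plefka [3] found that, at leading order in $N$, the spectrum lies on the positive half-line. Its edge touches zero when the parameter $x_{\rm P}=1-\beta^2N^{-1}\sum_i(1-m_i^2)^2$ vanishes. Crisanti, Leuzzi, Parisi and Rizzo [4] concluded that the functional is everywhere semi-convex at the extensive level. They stressed that a sub-extensive number of negative eigenvalues remains possible, and that Plefka's criterion $x_{\rm P}\ge0$ does not distinguish minima from saddles. They also considered perturbing the TAP equations by small site-dependent fields.

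How far can the word "sub-extensive" be improved? At high temperature the functional is convex. How fast does it acquire unstable directions as the critical point is crossed?

Later work has mostly concerned the first negative eigenvalue. Aspelmeier, Bray and Moore [5] and Parisi and Rizzo [6] found one isolated soft mode on the Bray-Moore solutions. The closest rigorous result is due to Gufler, Schertzer and Schmidt [7, Theorem 1.2]. For $\beta$ above some $\beta_0<1$, they exhibit a disorder-dependent configuration that satisfies Plefka's criterion and has at least one unstable direction. On the positive side, global convexity at high temperature [8] and local convexity for all $\beta<1$ [9] are ingredients of recent sampling algorithms. We know of no earlier determination of the number of unstable directions in the critical region.

We summarize the results before turning to the derivations.

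*At the critical temperature some configurations have order $N^{2/5}(\log N)^{3/5}$ unstable directions.* They are obtained by magnetizing the sites on which the leading eigenvectors of the coupling matrix have least weight. The construction works on both sides of the transition and is given in Sec. II.

*No configuration does better, up to a constant factor.* This is shown in Sec. III. A union bound over a fine net of the cube would give only $\sqrt{N\log N}$. We use a maximum principle instead, which moves the worst configuration onto a much smaller set.

Sec. I contains the precise statement and three estimates at the band edge. These are proved in the appendices.

Several ingredients are borrowed. Slepian's inequality is a classical tool for extreme eigenvalues [10], and has been applied to deformed Gaussian matrices [11]. Resolvent bounds with Gaussian tails were obtained from integration by parts in Ref. [12]. The maximum principle is in the spirit of the rounding arguments of discrepancy theory [13].

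## I. The spectrum of the Hessian near the critical point

### A. The result

Let $J$ be symmetric with zero diagonal and independent entries $J_{ij}\sim\mathcal N(0,1/N)$, $i<j$. Angular brackets denote site averages. For $m\in(-1,1)^N$ and $q=\langle m^2\rangle$,

$$F_{\rm tap}(m)=-\sum_{i<j}J_{ij}m_im_j-\frac{N\beta}{4}(1-q)^2+\frac1\beta\sum_i\sum_\pm\frac{1\pm m_i}{2}\log\frac{1\pm m_i}{2}.$$

The index of a symmetric matrix is its number of negative eigenvalues. We study

$$\mathcal K_N=\max_m\ \operatorname{index}\nabla^2F_{\rm tap}(m).$$

External fields do not change the Hessian, and every $m$ solves $\nabla F_{\rm tap}=h$ for some $h$. Thus $\mathcal K_N$ is also the largest index of a TAP solution, taken over all fields $h\in\mathbb R^N$.

Put

$$\tau=\beta-1,\qquad t=\Big(\frac{\log N}{N}\Big)^{1/5},\qquad L=\log\frac{e}{N\tau^{12}},$$

and

$$k_*=\begin{cases}|\tau|^{-2}\log(1/|\tau|),&-\tau_0\le\tau\le-t,\\ N^{2/5}(\log N)^{3/5},&|\tau|<t,\\ N^{4/7}\,\tau^{6/7}L^{3/7},&t\le\tau\le N^{-1/12}.\end{cases}$$

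These expressions agree at $\tau=\pm t$ up to constant factors.

**Theorem.** *There are absolute constants $\tau_0,c,C>0$ such that, for $-\tau_0\le\tau\le N^{-1/12}$,*

$$c\,k_*\le\mathcal K_N\le C\,k_*$$

*with probability tending to one as $N\to\infty$, uniformly in $\tau$. Moreover, with such probability, index at least $ck_*$ occurs at a configuration whose entries take two values, which has $x_{\rm P}>0$, and which solves the TAP equations in a disorder-dependent field with $\langle h^2\rangle\le C(|\tau|+t)$.*

Below, $c$ and $C$ are positive absolute constants that may change from line to line. We assume that $N$ is large, and "w.h.p." means with probability tending to one.

### B. Local susceptibilities as coordinates

Add independent $\mathcal N(0,2/N)$ diagonal entries to $J$. This gives a matrix $W$ of the Gaussian orthogonal ensemble (GOE). W.h.p. $\|W\|\le3$ and $\|W-J\|\le3t^{5/2}$. Define

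$$a_i=\beta(1-m_i^2),\qquad D=\operatorname{diag}(1/a_i),\qquad H(a)=D+\langle a\rangle-W,\qquad x(a)=1-\langle a^2\rangle.$$

Then $x(a)=x_{\rm P}$ and

$$\nabla^2F_{\rm tap}(m)=H(a)+(W-J)-\frac{2\beta}{N}mm^{T}.$$

Let $\lambda_1(a)\le\dots\le\lambda_N(a)$ be the eigenvalues of $H(a)$. By interlacing, w.h.p., for all $m$,

$$\#\{j:\lambda_j(a)<-3t^{5/2}\}\le\operatorname{index}\nabla^2F_{\rm tap}(m)\le1+\#\{j:\lambda_j(a)\le3t^{5/2}\}.\tag{1}$$

The temperature enters $H$ only through the range $(0,\beta]^N$ of $a$, and this range grows with $\beta$. The case $|\tau|<t$ will therefore follow from the cases $\tau=\pm t$.

For $z=i\eta$ with $\eta>0$, set

$$G=(H(a)-z)^{-1},\qquad g=\frac1N\operatorname{Tr}G,\qquad\zeta(a,z)=\langle a\rangle-z-g,\qquad M_i=\frac{a_i}{1+a_i\zeta}.$$

Thus $\zeta$ measures the departure of the regularized susceptibility $g$ from the physical value $\beta(1-q)$. We have $\operatorname{Im}\zeta\le-\eta$ and $\operatorname{Im}g\le|\zeta|$. The spectral theorem gives

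$$\|G\|_F^2=\frac{N\operatorname{Im}g}{\eta},\qquad|(G^{l+1})_{ii}|\le\frac{\operatorname{Im}G_{ii}}{\eta^l}\ \ (l\ge1),\qquad\#\{j:|\lambda_j|\le\eta\}\le2N\eta|\zeta|,\tag{2}$$

where $\|\cdot\|_F$ is the Frobenius norm.

### C. Three estimates at the band edge

The first estimate is a finite-$N$ form of semi-convexity. It is uniform on a box.

**Lemma 1.** *Fix $a^+\in(0,4]^N$, $\ell\ge0$, $1\le p\le N$, $|w|\le1/16$, $0<y\le1/16$, $v\ge4y\ell$ and $r>0$. With probability at least $1-e^{-r}$, every positive $a$ with $a_i^+-\ell\le a_i\le a_i^+$ satisfies*

$$\lambda_p(a)\ge w\,x(a)-C(w^2+y^2)-2v\langle a^+-a\rangle-\frac{r+Ne^{-pv^2/4}}{Npy}.\tag{3}$$

Take $\ell=w=0$, $p=1$, $y=cs$ and $v$ large. For fixed $a\in(0,4]^N$ and $0<s\le1$ this yields

$$\mathbb P\big(\lambda_1(a)<-s^2\big)\le e^{-cNs^3}.\tag{4}$$

The other two estimates concern the resolvent at $z=is^2$.

**Lemma 2.** *There are absolute constants $s_0,K_0>0$ such that, for $N^{-1/4}\le s\le s_0$ and fixed $a\in(0,2]^N$ with $|x(a)|\le10s$,*

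$$\mathbb P\big(|\zeta(a,is^2)|>K_0s\big)\le e^{-cN^2s^6}.$$

**Lemma 3.** *Let $N^{-1/5}\le s\le R\le1/8$. Fix $a\in(0,2]^N$ and a set $I$ of $n=\lceil sN\rceil$ sites. At $z=is^2$,*

$$\mathbb P\Big(|\zeta|\le R,\ \Big|\sum_{i\in I}(G_{ii}-M_i)\Big|\ge2nR\Big)\le2e^{-cN^2s^5}.$$

The different exponents matter. When $s$ is a large multiple of $t$, Lemma 3 survives a union bound over a fine net of the whole cube, whereas Lemma 2 does not.

Besides Slepian's inequality, Bernstein's inequality and the Berry-Esseen theorem [14], we use two known facts.

* *Gaussian concentration.* A function of $W$ that is 1-Lipschitz for $\|\cdot\|_F$ exceeds its median by more than $u$ with probability at most $e^{-Nu^2/4}$.
* *Rigidity* (a weak form of Ref. [15]). W.h.p. every eigenvalue of $W$ is within $N^{-1/2}$ of the corresponding quantile of the semicircle law.

Finally, for $t\le\tau\le N^{-1/12}$ we introduce the scale $\sigma=(\tau^2L/N)^{1/7}$. Direct substitution gives

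$$k_*=N\sigma^3,\qquad t\le\sigma\le\min(2\tau,CN^{-1/6}),\qquad\frac{\tau^2}{\sigma}=\Big(\frac{e^{1-L}}{L}\Big)^{1/7},\qquad N\sigma^6=\frac{L\tau^2}{\sigma}\ge e^{-L}.\tag{5}$$

## II. Configurations with many unstable directions

### A. The construction

We choose parameters as follows.

* If $-\tau_0\le\tau\le-t$, put $s=\mu=|\tau|$.
* If $\tau\ge t$, put $s=\sigma$ and $\mu=\tau+\sigma$.

In the second case we may assume that $L$ exceeds a large constant $L_0$. Indeed, $k_*\asymp\sqrt N$ for $L\le L_0$, and there we can use the vector $a$ constructed for $L=L_0$.

Let $\epsilon=\mu/\sqrt s$. By the choice of $\tau_0$ and $L_0$ it is as small as we wish. In both cases

$$\epsilon\ge\sqrt s,\qquad k_*\asymp\frac{\mu^2\log(1/\epsilon)}{s^4},\qquad k_*\le Ns^3.\tag{6}$$

Put $k=\lfloor c_0k_*\rfloor$, with $c_0\le1$ to be fixed. The constants $c,C$ in this section do not depend on $c_0$, and $\tau_0$ is chosen after $c_0$.

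The eigenvectors of $W$ are Haar distributed and independent of its eigenvalues. We may therefore realize the $k$ leading ones as the columns of $V=Z(Z^TZ)^{-1/2}$, where $Z$ is an $N\times k$ standard Gaussian matrix with rows $Z_i$. Define $\theta$ by $\mathbb P(|Z_i|^2\le k(1-\theta))=\epsilon$, and set

$$B=\{i:|Z_i|^2\le k(1-\theta)\},\qquad a_i=\beta-\sqrt s\,\mathbf 1_B(i).\tag{7}$$

We will show that $\lambda_k(a)<-s^2$ w.h.p.

By (6), $k\ge cc_0s^{-2}$, so the Berry-Esseen error $C/\sqrt k$ is less than $\epsilon$. A standard Gaussian lies below $-\sqrt{\log(1/\epsilon)}$ with probability greater than $2\epsilon$. Hence $\theta\ge\sqrt{2\log(1/\epsilon)/k}$, and

$$\mu\theta\ge cs^2/\sqrt{c_0}.\tag{8}$$

The vectors $Z_i\mathbf 1_B(i)$ are independent and uniformly sub-Gaussian. Their second-moment matrix is a multiple $\epsilon'\le\epsilon(1-\theta)$ of the identity. Apply Bernstein's inequality on a $1/4$-net of the unit sphere of $\mathbb R^k$, which has at most $9^k$ points. Since $k\le Ns^3$, we obtain w.h.p.

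$$\Big\|\frac{Z^TZ}{N}-1\Big\|+\Big\|\frac{Z^T\mathbf 1_BZ}{N}-\epsilon'\Big\|+\Big|\frac{|B|}{N}-\epsilon\Big|\le Cs^{3/2}.$$

Here $\mathbf 1_B$ also denotes the coordinate projector. It follows that

$$\langle a\rangle=\beta-\mu+O(s^2),\qquad V^TD^{-1}V\succeq\langle a\rangle+\mu\theta-Cs^2.\tag{9}$$

The number $\beta-\mu$ equals $1-2s$ in the first case and $1-s$ in the second. The empirical variance of $a$ is at most $2\epsilon s$. Therefore

$$s\le x(a)\le5s,$$

and Plefka's criterion holds strictly. From now on we condition on a $Z$ with these properties.

### B. Elimination of the stiff modes

Split $\mathbb R^N=E_1\oplus E_2\oplus E_3$ orthogonally. The space $E_1$ is spanned by the columns of $V$, and $E_1\oplus E_2$ by those of $\mathbf 1_BV$ and $\mathbf 1_{B^c}V$. Almost surely the dimensions are $k$, $k$ and $N'=N-2k$. Since $a$ takes only two values, both $E_1\oplus E_2$ and $E_3$ are invariant under $D$. Subscripts will denote blocks of this decomposition.

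On $E_1^\perp$ the matrix $W$ has Haar eigenvectors. Keep them, and replace the eigenvalues, in order, by those of an independent GOE matrix of size $N-k$ with off-diagonal variance $1/N$. Given $Z$, the result $W'$ is a GOE matrix on $E_1^\perp$.

The quantile function of the semicircle law is Hölder continuous with exponent $2/3$, and $(k/N)^{2/3}+N^{-1/2}\le2s^2$. Rigidity therefore gives $W\succeq(2\oplus W')-Cs^2$ w.h.p. Thus, for a constant $C_1\ge3$,

$$H(a)+s^2\preceq H':=D+\langle a\rangle-(2\oplus W')+C_1s^2.$$

It suffices to show that $H'$ has index at least $k$.

Let $a'$ list the eigenvalues of $D^{-1}$ on $E_3$, and put $\alpha=\sqrt{N'/N}$. In an eigenbasis of $D$,

$$H'_{33}=\alpha H(\alpha a')+C_1s^2+O(s^3),$$

where $H(\alpha a')$ is our matrix in dimension $N'$ and the error is a scalar. By (4) and Lemma 2, w.h.p. the eigenvalues $\lambda$ of $H(\alpha a')$ are at least $-s^2$, and its normalized resolvent trace at $is^2$ is $\langle a\rangle+O(s)$.

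The corresponding eigenvalues of $H'_{33}$ lie between $(\lambda+2s^2)/2$ and $\lambda+Cs^2$. Also,

$$\frac1{\lambda+Cs^2}\ge\frac{\lambda-Cs^2}{\lambda^2+s^4},\qquad\frac1{(\lambda+2s^2)^2}\le\frac2{\lambda^2+s^4}.$$

Hence $\Gamma=(H'_{33})^{-1}$ is positive definite and satisfies

$$\frac1N\operatorname{Tr}\Gamma\ge\langle a\rangle-Cs,\qquad\frac1N\operatorname{Tr}\Gamma^2\le\frac Cs,\qquad\|\Gamma\|\le\frac2{s^2}.$$

The Gaussian block $W'_{32}$ is independent of $\Gamma$. Bernstein's inequality on the same net gives, w.h.p.,

$$\Big\|W'_{23}\Gamma W'_{32}-\frac1N\operatorname{Tr}\Gamma\Big\|\le\frac CN\Big(\sqrt{Ns^3\operatorname{Tr}\Gamma^2}+Ns^3\|\Gamma\|\Big)\le Cs.$$

Likewise $\|W'_{22}\|\le Cs^{3/2}$ w.h.p. Since $H'_{13}=0$, the Schur complement of $H'_{33}$ is bounded above by

$$\begin{pmatrix}D_{11}+\langle a\rangle-2+C_1s^2&D_{12}\\ D_{21}&D_{22}+Cs\end{pmatrix}.$$

Next we eliminate the positive lower block. We have $\|D_{12}\|\le\|D-1/\beta\|\le C\sqrt s$. The invariance of $E_1\oplus E_2$ gives

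$$D_{11}-D_{12}D_{22}^{-1}D_{21}=(V^TD^{-1}V)^{-1}.$$

By (9), the remaining $k\times k$ matrix is bounded above by

$$(V^TD^{-1}V)^{-1}+\langle a\rangle-2+Cs^2\ \preceq\ \frac{(1-\langle a\rangle)^2}{\langle a\rangle}-\frac{\mu\theta}2+Cs^2.$$

The first term on the right is $O(s^2)$. By (8) the whole expression is negative if $c_0$ is small enough. Hence $\lambda_k(a)<-s^2$. Since $s^2\ge t^2\gg t^{5/2}$, Eq. (1) gives the lower bound of the Theorem.

The configuration is $m_i=\sqrt{1-a_i/\beta}$. In every case, including those where $a$ was built for a smaller $\beta$, it has $m_i^2\le1/2$ and $q=1-\langle a\rangle/\beta\le C(|\tau|+t)$. The field $h=\nabla F_{\rm tap}(m)$ then obeys $\langle h^2\rangle\le Cq$. This proves the remaining assertions about the configuration.

## III. The uniform upper bound

### A. Above the critical temperature

Let $s=|\tau|$, with $-\tau_0\le\tau\le-t$. Every admissible $a$ satisfies $x(a)\ge\langle1-a\rangle\ge s$. Apply Lemma 1 to the whole cube, with

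$$a_i^+=\ell=1,\quad w=c_1s,\quad v=\frac w4,\quad y=\frac w{16},\quad p=\Big\lceil\frac{8\log(1/s)}{v^2}\Big\rceil,\quad r=Ns^2.$$

For small $c_1$, and then small $\tau_0$, we obtain w.h.p.

$$\lambda_p(a)\ge\frac{c_1s^2}2-Cc_1^2s^2-\frac{2s^2}{py}\ge cs^2\qquad\text{for all }a\in(0,\beta]^N.$$

By (1), $\mathcal K_N\le p\le Ck_*$.

### B. A coarse grid

In the rest of this section $t\le\tau\le N^{-1/12}$. Put

$$\mathcal A_s=\{a\in(0,\beta]^N:|x(a)|\le s\}.$$

Since $\beta-a_i\le\beta^2-a_i^2$, we have

$$\langle\beta-a\rangle\le3\tau+s\qquad\text{on }\mathcal A_s.\tag{10}$$

We work at the scales $s=2^js_*\le1$, $j\ge0$, where $s_*=A\sigma$. At scale $s$ we use the grid $\beta,\ \beta-\ell,\ \beta-2\ell,\dots$, with spacing

$$\ell=\frac{\gamma s}{3\tau+s}.$$

The absolute constant $\gamma\le1/4$ is fixed in Sec. III D. The large constant $A$ is chosen last, and the constants $c,C$ do not depend on it until Eq. (15).

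By (10), the grid coordinates of a point of $\mathcal A_{2s}$ correspond to nonnegative integers with sum at most $\nu N$, where

$$\nu=\frac{3\tau+2s}{\ell}\le C\Big(\frac{\tau^2}\sigma+s\Big).$$

There are at most $e^{N\Sigma(\nu)}$ such integer vectors, with $\Sigma(\nu)=\nu\log(e+e/\nu)$. The function $\Sigma$ is increasing and subadditive. From (5),

$$\Sigma(\tau^2/\sigma)\le CN\sigma^6,\qquad\tau\log N\le12\,\Sigma(\tau)\le CN\sigma^6,\qquad\Sigma(s)\le Cs\log N\le CN\sigma^5s.$$

Consequently

$$N\Sigma(\nu)+(\tau+s)N\log N\le CN^2\sigma^5s.\tag{11}$$

In particular, $\mathcal A_{2s}$ is covered by at most $\exp(CN^2\sigma^5s)$ grid boxes, because the upper corner of a box containing $a$ satisfies $\langle\beta-a^+\rangle\le\langle\beta-a\rangle$.

### C. Eigenvalues outside the band

Fix $p=\lceil Ns_*^3\rceil$. At scale $s$, apply Lemma 1 to each of these boxes, with

$$w=\pm c_1s,\qquad y=\frac{c_1s}{16},\qquad v=\frac{c_1s^2}{16(3\tau+s)},$$

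and with $r$ equal to twice the right side of (11). The condition $v\ge4y\ell$ holds. The failure probabilities, summed over boxes, signs and scales, tend to zero.

We bound the three error terms in (3).

* The first is at most $c_1s^2/8$ if $c_1$ is small.
* The second is at most $c_1s^2/4$, by (10).
* For the third, note that $v\ge cA\sigma^2/\tau$. Thus $pv^2/4\ge cA^5L\ge L$ for large $A$, and (5) gives $Ne^{-pv^2/4}\le N^2\sigma^6$. The third term is then at most $C\sigma^2/A^3\le c_1s^2/8$.

Therefore, w.h.p. and at every scale, $\lambda_p(a)\ge c_1s(|x(a)|-s/2)$ on $\mathcal A_{2s}$. We use $s=s_*$ if $a\in\mathcal A_{s_*}$, and otherwise the scale with $s<|x(a)|\le2s$. This gives

$$\lambda_p(a)\ge-s_*^2\ \ \text{on }\mathcal A_{s_*},\qquad\lambda_p(a)\ge\tfrac12c_1s_*^2\ \ \text{on }(0,\beta]^N\setminus\mathcal A_{s_*}.\tag{12}$$

### D. Eigenvalues at the edge: a maximum principle

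It remains to count the eigenvalues in $[-s_*^2,s_*^2]$ for $a\in\mathcal A_{s_*}$. Put $K=K_0+2$.

**Proposition.** *For $t\le\tau\le N^{-1/12}$ and $A$ large enough, w.h.p., at every scale $s<2N^{-1/7}$,*

$$|\zeta(a,is^2)|\le Ks\qquad\text{for all }a\in\mathcal A_s.\tag{13}$$

*Proof.* The identity $GD=1-G(\langle a\rangle-z-W)$ gives $\|GD\|\le Cs^{-2}$ when $\|W\|\le3$. Hence $\|\partial G/\partial a_i\|\le Cs^{-4}\le CN$ on $(0,2]^N$. Rounding coordinates up to multiples of $N^{-5}$ thus changes $G$, $\zeta$ and $x$ by $O(N^{-3})$. This fine net has at most $e^{6N\log N}$ points.

Write $R=9Ks$ and $n=\lceil sN\rceil$. W.h.p. the following three statements hold at the scales under consideration.

(a) *Eq. (13) holds at the largest scale.* There $N^2s^6\ge N^{8/7}$, so Lemma 2 can be summed over the fine net.

(b) *If $a\in\mathcal A_{2s}$ has at most $12(\tau+s)N$ coordinates off the coarse grid, then $|\zeta(a,is^2)|\le(K_0+1)s$.* Round the exceptional coordinates to the fine net. By (11), at most $\exp(CN^2\sigma^5s)\le\exp(CA^{-5}N^2s^6)$ points arise. Lemma 2 can be summed over them.

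(c) *If $a\in(0,\beta]^N$ and $|\zeta(a,is^2)|\le R$, then fewer than $4n$ sites have $|G_{ii}-a_i|>CR$.* We have $N^2s^5\ge A^5N\log N$. So Lemma 3, with $2R$ in place of $R$, can be summed over the fine net and all sets $I$. Suppose that $4n$ sites had $|G_{ii}-M_i|\ge6R$ at a net point with $|\zeta|\le2R$. Then $n$ of these differences would lie in one quadrant of the complex plane, and their sum would exceed $4nR$ in modulus. Lemma 3 excludes this. Finally, $|M_i-a_i|\le8|\zeta|$.

The rest of the proof is deterministic. Starting from (a), we assume (13) at scale $2s$ and prove it at scale $s$. The resolvent identity gives $|g(is^2)-g(4is^2)|\le3\operatorname{Im}g(4is^2)$. Hence

$$|\zeta(a,is^2)|\le8Ks+3s^2\le R\qquad\text{on }\mathcal A_{2s}.$$

Take $a^\circ\in\mathcal A_s$, and freeze the coordinates with $a_i^\circ<3/4$. By (10) there are at most $4(3\tau+s)N$ of them. Let every other coordinate vary in a closed grid interval $[a_i^-,a_i^+]$ containing $a_i^\circ$. These free coordinates are at least $1/2$.

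Choose $\varphi$ so that $e^{i\varphi}\zeta(a^\circ,is^2)$ is positive, and define

$$\Psi(a)=\operatorname{Re}\big[e^{i\varphi}\zeta(a,is^2)\big]-\frac1{\gamma N}\sum_{i\text{ free}}(a_i-a_i^-)(a_i^+-a_i)-\frac{3R}{s^2}\big(x(a)-x(a^\circ)\big)^2.$$

Let $\hat a$ maximize $\Psi$ subject to $|x(a)-x(a^\circ)|\le s$. The admissible set is a compact subset of $\mathcal A_{2s}$.

At $a^\circ$ the first penalty is at most $\ell\langle\beta-a^\circ\rangle/\gamma\le s$. Therefore

$$|\zeta(\hat a,is^2)|\ge\Psi(\hat a)\ge\Psi(a^\circ)\ge|\zeta(a^\circ,is^2)|-s.\tag{14}$$

Where the constraint on $x$ is saturated, $\Psi\le-2R<-s$. So the constraint is strict at $\hat a$.

Now differentiate twice in a free coordinate. With $e_i$ the $i$th basis vector, $\partial_iH=-e_ie_i^T/a_i^2+1/N$ and $\partial_i^2H=2e_ie_i^T/a_i^3$. It follows that

$$-N\partial_i^2\zeta=\frac{2(G_{ii}-a_i)(G^2)_{ii}}{a_i^4}-\frac{4(G^3)_{ii}}{Na_i^2}+\frac{2\operatorname{Tr}G^3}{N^2}.$$

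The factor $G_{ii}-a_i$ is the reason for using the coordinates $a_i$. At a site with $|G_{ii}-a_i|\le CR$, Eq. (2) bounds the right side in modulus by

$$\frac{CR^2}{s^2}+\frac{CR}{Ns^4}\le CK^2.$$

The penalty on $x$ contributes at most $CK$ in modulus to $N\partial_i^2\Psi$. The first penalty contributes $+2/\gamma$. We fix $\gamma$, in terms of $K$ only, so small that $\partial_i^2\Psi>0$ at every such site.

At the maximum, such a coordinate must be an endpoint of its interval. By (c), fewer than $4n$ free coordinates of $\hat a$ are off the grid. With the frozen ones, the total is at most $12(\tau+s)N$. So (b) applies to $\hat a$, and (14) gives $|\zeta(a^\circ,is^2)|\le(K_0+2)s$. ∎

By (2) and the Proposition, every $a\in\mathcal A_{s_*}$ has at most $2KNs_*^3$ eigenvalues in $[-s_*^2,s_*^2]$. Combining this with (12), (1) and $s_*^2\gg t^{5/2}$, we obtain

$$\mathcal K_N\le p+2KNs_*^3\le CN\sigma^3=Ck_*.\tag{15}$$

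The Theorem follows.

## IV. Conclusions

Near the critical point, "sub-extensive" in Ref. [4] can be replaced by $O(k_*)$ for all magnetizations at once, and by nothing of smaller order. Imposing Plefka's criterion does not improve the bound.

The exponents come from the balance visible in Sec. II. Choosing which sites to magnetize lowers $k$ eigenvalues by about $\mu\sqrt{\log(1/\epsilon)/k}$. Above the transition this gain must overcome a gap of order $\tau^2$. At and below the transition it must overcome the distance $(k/N)^{2/3}$ of the $k$th eigenvalue from the band edge. The mechanism does not use the rank-one term of the Hessian, which produces the isolated mode of Refs. [5, 6].

The upper bound covers all TAP solutions, including those in zero field. The lower bound needs a field adapted to the couplings, and we do not claim that zero-field solutions attain it. We have not determined the leading constants, and the Theorem does not cover $\tau>N^{-1/12}$.

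## Appendix A: The lowest eigenvalues

We prove Lemma 1. Let $V$ range over the $N\times p$ matrices with $V^TV=1$, and let

$$S_p(a)=\min_V\operatorname{Tr}V^TH(a)V\le p\,\lambda_p(a).$$

Take a standard Gaussian scalar $\xi$, independent of $W$, and a standard Gaussian $N\times p$ matrix $Z$. Consider the processes

$$X_V=\operatorname{Tr}V^TWV+\sqrt{2p/N}\,\xi,\qquad Y_V=\frac2{\sqrt N}\operatorname{Tr}Z^TV.$$

Their covariances satisfy

$$\mathbb EX_VX_{V'}-\mathbb EY_VY_{V'}=\frac2N\|V^TV'-1\|_F^2\ge0,$$

with equality for $V=V'$. By Slepian's inequality, $\sup(X_V+u(V))$ is stochastically smaller than $\sup(Y_V+u(V))$ for any continuous deterministic $u$. Integrating out $\xi$ gives

$$\mathbb E\,e^{Ny\sup_V(\operatorname{Tr}V^TWV+u(V))}\le e^{-Npy^2}\,\mathbb E\,e^{Ny\sup_V(Y_V+u(V))}.\tag{A1}$$

Put $b_i=a_i/(1-wa_i)$, and define $b_i^+$ from $a_i^+$ in the same way. Then $0\le b_i^+-b_i\le2(a_i^+-a_i)$ and $yb_i^+\le1/3$. Define

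$$\Delta(a)=\langle a\rangle+w-\langle b\rangle-v\langle b^+-b\rangle\ \ge\ w\,x(a)-Cw^2-2v\langle a^+-a\rangle.$$

We apply (A1) with $u(V)=\sup_a[p\Delta(a)-\operatorname{Tr}V^T(D+\langle a\rangle)V]$. By monotone convergence we may assume that the box is bounded away from $a_i=0$.

Since $1/a_i=(1/b_i+y)+(w-y)$, completing the square in each row of $V$ gives

$$Y_V-\operatorname{Tr}V^TDV\le\frac1N\sum_i\frac{b_i|Z_i|^2}{1+yb_i}-p(w-y).$$

The term $py$ cancels the prefactor in (A1) exactly. The sites decouple, and

$$\mathbb E\,e^{Ny\sup_a(p\Delta-S_p)}\le\prod_i\mathbb E\sup_{b_i}\exp\Big\{y\Big[\frac{b_i|Z_i|^2}{1+yb_i}-pb_i-pv(b_i^+-b_i)\Big]\Big\}.\tag{A2}$$

With $b_i=b_i^+$ and no supremum, the $i$th expectation equals

$$\exp\{p[\tanh^{-1}(yb_i^+)-yb_i^+]\}\le e^{Cpy^3}.$$

Tilt the law of $Z_i$ by this integrand. Under the tilted law $|Z_i|^2=p\rho\,(1+yb_i^+)/(1-yb_i^+)$, where $p\rho$ is chi-square with $p$ degrees of freedom. Changing $b_i^+$ to $b_i$ adds to the exponent

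$$yp(b_i^+-b_i)\Big[1-v-\frac{\rho}{(1+yb_i)(1-yb_i^+)}\Big]\le\frac{pv}2(1-v-\rho)_+.$$

Here we used $(1+yb_i)(1-yb_i^+)\le1$ and $v\ge4y\ell$.

Since $\mathbb Ee^{\lambda(1-\rho)}\le e^{\lambda^2/p}$ for $\lambda\ge0$, the supremum costs a factor of at most $1+e^{-pv^2/4}$ per site. So (A2) is at most $\exp(CNpy^3+Ne^{-pv^2/4})$. Markov's inequality gives (3). ∎

## Appendix B: The resolvent at the band edge

### 1. Integration by parts

Let $M=\operatorname{diag}(M_i)=(D+\zeta)^{-1}$, so that $\|M\|\le1/\eta$. From $G^{-1}=M^{-1}+g-W$ we get $G-M=M(W-g)G$. For a set $I$ of sites put

$$M_I=\mathbf 1_IM,\qquad F_I=\sum_{i\in I}(G_{ii}-M_i).$$

Gaussian integration by parts reads $\mathbb E[W_{ij}\Phi]=N^{-1}\mathbb E[\partial_{ij}\Phi]$, where $\partial_{ij}$ differentiates in the direction $e_ie_j^T+e_je_i^T$. We have

$$\partial_{ij}G_{ji}=G_{ij}^2+G_{ii}G_{jj},\qquad\partial_{ij}\zeta=-\frac2N(G^2)_{ij}.$$

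Hence, for any bounded Lipschitz $\Phi(W)$,

$$\mathbb E[F_I\Phi]=\mathbb E[\delta_I\Phi]+\mathbb E[\partial_X\Phi],\tag{B1}$$

where

$$\delta_I=\frac{\operatorname{Tr}M_IG^2}{N}+\frac{2\operatorname{Tr}M_I^2G^3}{N^2},\qquad X=\frac{M_IG+GM_I}{N}.$$

The directional derivative $\partial_X$ is extended complex-linearly in $X$. In particular, $\partial_XG=GXG$ and $\partial_X\bar G=\bar GX\bar G$. When $a_i\le2$ and $|\zeta|\le1/4$, we have $\|M\|\le4$.

### 2. Proof of Lemma 2

Take $I$ to be the set of all sites. Then $F_I=-Nf(\zeta)$, with

$$f(\zeta)=z+\zeta-\zeta\Big\langle\frac{a^2}{1+a\zeta}\Big\rangle=z+x\zeta+\zeta^2\Big\langle\frac{a^3}{1+a\zeta}\Big\rangle.$$

The equation $f=0$ is the resolvent equation of Refs. [3, 4]. We consider $z=i\eta$ with $s^2\le\eta\le\eta_0=s_0^2$.

*A starting point.* At $\eta=\eta_0$, Eq. (B1) with $\Phi=1$ gives $\mathbb Ef(\zeta)=O(1/N)$. Also, $f(\zeta)$ is $O(N^{-1/2})$-Lipschitz in $W$. Hence $|f(\zeta)|\le\eta_0/2$ outside an event of probability $e^{-cN^2}$.

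The identity

$$\operatorname{Im}f=\eta_0+\operatorname{Im}\zeta\,\big(1-\langle a^2|1+a\zeta|^{-2}\rangle\big)$$

then forces $\langle a^2|1+a\zeta|^{-2}\rangle<1$. Expanding a square, we find

$$|\zeta|^2\Big\langle\frac{a^4}{|1+a\zeta|^2}\Big\rangle=\Big\langle a^2\Big|1-\frac1{1+a\zeta}\Big|^2\Big\rangle\le-x+2\operatorname{Re}\frac{f-z}\zeta\le10s_0+\frac{3s_0^2}{|\zeta|}.$$

The left side is at least $|\zeta|^2/(4(1+2|\zeta|)^2)$. For small $s_0$ it follows that $|\zeta(a,i\eta_0)|\le1/16$.

*Forbidden annuli.* Let $C_0\sqrt\eta\le r\le1/16$, with $C_0$ a large constant. We take $s_0\le1/(16C_0)$. Since $\langle a^3\rangle\ge\langle a^2\rangle^{3/2}\ge1/3$, on the annulus $r\le|\zeta|\le4r$ we have

$$|f|\ge cr^2,\qquad|f'|\le Cr,\qquad|\delta_I|\le\frac{Cr}\eta,\qquad|\partial_X\zeta|+|\partial_X\bar\zeta|\le\frac{Cr}{N\eta^2}.$$

The last two bounds follow from (2). Insert $\Phi=\psi(|\zeta|)/F_I$ in (B1), with $\psi\ge0$ Lipschitz and supported in $[r,4r]$. This gives

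$$\mathbb E\psi\le\Big(\frac C{N\eta r}+\frac C{(N\eta r)^2}\Big)\mathbb E\psi+\frac{C}{N^2\eta^2r}\,\mathbb E|\psi'|.$$

The first term on the right can be absorbed, since $N\eta r\ge Ns^3\to\infty$.

Let $P_j$ be the probability that $|\zeta|\in[2r-jd,\,3r+jd]$. Choose $\psi$ equal to one on this interval and decreasing linearly to zero over a distance $d$. If $d$ is a large constant times $1/(N^2\eta^2r)$, we get $P_j\le P_{j+1}/2$ as long as $(j+1)d\le r$. Iterating,

$$\mathbb P(2r\le|\zeta|\le3r)\le e^{-c(N\eta r)^2}\le e^{-cN^2s^6}.\tag{B2}$$

*Descent.* Apply (B2) with $r=1/16$ on a grid of $[s^2,\eta_0]$ of mesh $N^{-2}$. The function $\zeta$ is $2N$-Lipschitz in $\eta$, so it cannot cross the annulus. Hence $|\zeta(a,is^2)|\le1/8$.

At $\eta=s^2$, apply (B2) to all radii $r=(2/3)^j/16\ge C_0s$. This gives $|\zeta|\le3C_0s$. The polynomial cost of the union bound is absorbed because $N^2s^6\ge\sqrt N$. ∎

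### 3. Proof of Lemma 3

Define $\tilde a\in(0,4]^N$ by $1/\tilde a_i=1/a_i-\frac14\mathbf 1_I(i)$. Since $\langle\tilde a-a\rangle\le3s$,

$$H(a)-\tfrac14\mathbf 1_I+4s\succeq H(\tilde a)+s.$$

Let $E\succeq0$ be the negative part of the left side. By (4), $E=0$ with probability at least $1/2$. The norm $\|E\|_F$ is a distance to the positive semidefinite cone, so it is 1-Lipschitz in $W$. Gaussian concentration gives

$$\mathbb P\big(\|E\|_F>\sqrt{Ns^5}\big)\le e^{-N^2s^5/4}.$$

It therefore suffices to show that $\mathbb P(u\le1)\le e^{-cN^2s^5}$, where

$$u=\max\Big\{\frac{|\zeta|}R,\ \frac{\|E\|_F}{\sqrt{Ns^5}},\ 3-\frac{|F_I|}{nR}\Big\}.$$

We work on the event $u\le2$. There $|F_I|\ge nR$, and $\|G\|_F^2\le2NR/s^2$ by (2). Put

$$|G|=(H^2+s^4)^{-1/2},\qquad Q=|G|^{1/2}\mathbf 1_I|G|^{1/2}.$$

From $\mathbf 1_I\preceq4(H+4s+E)$ we obtain

$$0\preceq Q\preceq4+16s|G|+4|G|^{1/2}E|G|^{1/2}.$$

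Take the trace against $Q$, and use $\operatorname{Tr}Q\le\sqrt n\,\|Q\|_F$, which holds because $Q$ has rank $n$. This yields

$$\|Q\|_F\le4\sqrt n+16s\|G\|_F+4s^{-2}\|E\|_F\le C\sqrt{NR}.$$

For a diagonal matrix $T$ supported on $I$,

$$\big\||G|^{1/2}T|G|^{1/2}\big\|_F^2=\sum_{i,j}T_i\bar T_j\,(|G|_{ij})^2\le\|T\|^2\|Q\|_F^2.$$

Let $T,T'$ be such matrices with bounded entries, and let each $G_l$ be $G$ or $\bar G$. The Cauchy-Schwarz inequality and $\|G\|\le s^{-2}$ give

$$|\operatorname{Tr}TG_1G_2|\le\frac{CNR}s,\qquad|\operatorname{Tr}TG_1G_2G_3|\le\frac{CNR}{s^3},\qquad|\operatorname{Tr}TG_1T'G_2G_3|\le\frac{CNR}{s^2}.$$

Consequently

$$|\delta_I|\le\frac{CR}s,\qquad|\partial_X\zeta|\le\frac{CR}{Ns^3},\qquad|\partial_XF_I|\le\frac{CR}{s^2},\qquad\|X\|_F\le C\sqrt{\frac R{Ns}}.$$

The same derivative bounds hold for $\bar\zeta$ and $\bar F_I$. Together they imply $|\partial_Xu|\le C/(Ns^3)$ almost everywhere on $\{u\le2\}$.

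Insert $\Phi=\psi(u)/F_I$ in (B1). Here $\psi$ equals one up to $1+jd$, vanishes beyond $1+(j+1)d\le2$, and is linear in between. Since $nR\ge Ns^2$,

$$\mathbb E\psi\le\Big(\frac C{Ns^2}+\frac C{N^2s^5}\Big)\mathbb E\psi+\frac{C}{dN^2s^5}\,\mathbb P\big(u\le1+(j+1)d\big).$$

Take $d$ to be a large constant times $1/(N^2s^5)$. Then

$$\mathbb P(u\le1+jd)\le\tfrac12\,\mathbb P\big(u\le1+(j+1)d\big).$$

Iterating $\lfloor1/d\rfloor$ times gives $\mathbb P(u\le1)\le e^{-cN^2s^5}$. ∎
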